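\documentclass[a4paper]{amsart}
\usepackage{mathtools,amssymb}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\T{^{\scriptscriptstyle\mathsf{T}}}
\newcommand\Sol{\mathcal{S}}
\newcommand\Q{Q^{-}_{X,C}(p)}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\Int}{int}

\newtheorem{prop}{Proposition}
\newtheorem*{thm}{Theorem}

\title[Lifted Representations of Quantile Sets]{Lifted Representations
  of Quantile Sets for Multivariate Data with Asymptotically Optimal
  Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  L\"ohne and Wei{\ss}ing obtained a finite halfspace representation of
  empirical cone quantile sets from a vector linear program. For $N$
  data points in $\R^d$, a halfspace representation can require order
  $N^{d-1}$ inequalities. We show that $O(N^{d-4/3})$ inequalities
  always suffice if auxiliary variables are admitted, for every level
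  and every polyhedral order cone. We also show that $N^{d-o(d)}$
  inequalities can be necessary, however many auxiliary variables are
  used, and even for data in general position. Both bounds apply to
  Tukey depth regions.

  \smallskip
  \noindent
  \textbf{\keywordsname:} multivariate quantiles, Tukey depth, vector
  linear programming, extension complexity
\end{abstract}
\maketitle

\noindent
Consider a list $X=(x^1,\dots,x^N)$ of real numbers and a level
$p\in(0,1)$, and put $k\coloneqq\lceil Np\rceil$. The \emph{empirical
lower quantile} $q^-_X(p)$ is the $k$-th smallest entry of $X$, repeated
entries being counted with multiplicity. In other words,
\begin{equation}\label{eq:count}
  t\le q^-_X(p)\iff \#\{i\mid x^i<t\}<k .
\end{equation}
Now let the data points belong to $\R^d$, $d\ge2$, and let
$C\subseteq\R^d$ be a polyhedral convex cone with dual cone
$C^+\coloneqq\{w\mid w\T y\ge0\text{ for all }y\in C\}$. Following Hamel
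and Kostner \cite{HK18}, one writes $w\T X\coloneqq(w\T x^1,\dots,w\T
x^N)$ and defines the \emph{empirical lower $C$-quantile} by
\[
  \Q\coloneqq\bigcap_{w\in C^+}
  \bigl\{z\in\R^d\bigm| w\T z\ge q^-_{w\T X}(p)\bigr\}.
\]
For a set $V\subseteq\R^d\times\R$ we use the abbreviation
\[
  \Sol(V)\coloneqq\{z\in\R^d\mid w\T z\ge t\text{ for all }(w,t)\in V\}.
\]

L\"ohne and Wei{\ss}ing \cite{LW23} related $\Q$ to the vector linear
program
\begin{equation}\label{eq:vlp}\tag{VLP}
  \max\nolimits_C\ \sum_{i=1}^N x^iu_i\qquad\text{s.t.}\quad
  \sum_{i=1}^N u_i=(1-p)N,\quad u\in[0,1]^N .
\end{equation}
Their theorem assumes that $Np\notin\Z$ and that $C$ is line-free with
non-empty interior. It states that a solution $\bar T$ of the geometric
dual of \eqref{eq:vlp}, which is a finite set of pairs $(w,t)$,
satisfies $\Q=\Sol(\bar T)$. The size of this representation is not
estimated there.

No choice of halfspaces can bring the size below order $N^{d-1}$ in
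general. Take $C=\R^d_+$, the $N=dk$ points $-i^{-1/2}e^j$ with $1\le
i\le k$ and unit vectors $e^1,\dots,e^d$, and $p=(k-\frac12)/N$. Then
$q^-_{w\T X}(p)<0$ for all $w\in C^+\setminus\{0\}$. By
\eqref{eq:count}, $\Q=\Sol(W\times\{-1\})$, where $W$ consists of those
$w\ge0$ for which the numbers $n_j\coloneqq\#\{i\le k\mid i<w_j^2\}$
have a sum less than $k$. The set $W$ is a finite union of boxes
containing $0$. On it we have $w_j^2\le n_j+1$ and thus $\|w\|^2\le
k+d-1$. The points $(\sqrt{l_1},\dots,\sqrt{l_d})$ with positive
integers $l_j$ of sum $k+d-1$ belong to $W$ and attain this bound, so
they are vertices of its convex hull. By polarity, $\Q$ has at least
$\binom{k+d-2}{d-1}$ facets.

We therefore admit auxiliary variables. A \emph{lifted representation}
of \emph{size} $s$ of a set $Q\subseteq\R^d$ has the form
\begin{equation}\label{eq:lift}
  Q=\{z\mid (z,\tilde z)\in P\text{ for some }\tilde z\},
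\end{equation}
where the polyhedron $P$ is given by $s$ linear inequalities and any
number of linear equations. The least possible size is the
\emph{extension complexity} $\xc Q$. This number has a direct meaning
for vector linear programs (compare \cite{LW16}). As $\Q+C=\Q$, a lifted
representation exhibits $\Q$ as the upper image (the image of the
feasible set plus $C$) of the problem of minimizing $z$ over $P$.
Conversely, the upper image of a program with $s$ inequalities has
extension complexity at most $s$ plus the number of generators of $C$.
Up to this constant, $\xc\Q$ is the size of a smallest vector linear
program whose upper image is the quantile set itself.

The present note determines the exponent of $N$ in the worst-case value
of $\xc\Q$ up to a factor that tends to one as $d$ grows. Without any of
the assumptions of \cite{LW23}, we obtain a lifted representation of
size $O(N^{d-4/3})$. In the example above this is smaller, by a power of
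$N$, than every halfspace representation. The larger part of the work
goes into the lower bound $N^{d-o(d)}$.

The upper bound rests on a theorem of Shitov \cite{Shitov}: \emph{every
convex polygon with at most $n$ edges is a linear image of a polytope
with $O(n^{2/3})$ facets.} It implies that a cone $K\subseteq\R^3$ given
by $n$ homogeneous linear inequalities satisfies
\begin{equation}\label{eq:shitov}
  \xc K=O(n^{2/3}).
\end{equation}
Indeed, if $K$ contains a line or has empty interior, it is generated by
at most six vectors. Otherwise $K$ is the cone over a polygon with at
most $n$ edges, and hence a linear image of the cone over Shitov's
polytope.

To apply this in dimension $d$, we sort the inequalities into groups
that span at most three dimensions. Let $\mathcal F$ be a set of $n$
linear forms on $\R^{d+1}$ that includes the coordinate functions. The
\emph{cell} of a point $(w,t)$ is the set of all points at which each
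form in $\mathcal F$ either vanishes or has the same sign as at $(w,t)$.
There are finitely many cells, and each is a line-free polyhedral cone.

\begin{prop}\label{prop:upper}
  Let $V$ be a union of cells. Then $\Sol(V)=\Sol(T)$ for a set
  $T\subseteq V$ of at most $4\binom{n}{d-1}$ elements, and
  $\xc\Sol(V)=O(n^{d-4/3})$.
\end{prop}
\begin{proof}
  The set $\Sol(V)$ depends only on the convex cone generated by $V$.
  So we may replace $V$ by generators of the extreme rays of its cells.
  At each generator, $d$ linearly independent forms of $\mathcal F$
  vanish. Label the generator with a set of $d-1$ of these forms.
  Generators with the same label lie in a two-dimensional subspace, so
  at most four of them generate the same cone as all of them. Keeping
  only these, we obtain $T$.

  Now delete one form from each label, and group the elements of $T$ by
  their shortened labels. There are at most $\binom{n}{d-2}$ groups.
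  Each has at most $4n$ elements and lies in a three-dimensional
  subspace. If $(w^i,t^i)$, $i=1,2,3$, is a basis of this subspace, the
  inequalities of the group say that
  \[
    \bigl((w^i)\T z-t^i\bigr)_{i=1,2,3}\in K,
  \]
  where $K\subseteq\R^3$ is given by at most $4n$ homogeneous
  inequalities. By \eqref{eq:shitov}, this condition has a lifted
  representation of size $O(n^{2/3})$. Imposing the conditions of all
  groups, with separate auxiliary variables, gives the claim.
\end{proof}

For the lower bound we use the observation of Yannakakis \cite{Yan91}
that a small lifted representation expresses the slacks of valid
inequalities as a short sum of products of non-negative functions. We
first exhibit a function that needs many such products. Afterwards we
realize it, up to a small error, as the slack function of a quantile
set.

Fix an even number $r\ge6$ and put $D\coloneqq r^2$. For a power of two
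$m$, let
\[
  \Gamma\coloneqq\{0,\dots,m-1\}^D,\qquad
  Y\coloneqq[0,1]^D\times[-1,Dm],
\]
and write $\Delta(a,y)\coloneqq u\T a-v$ for $a\in\Gamma$ and
$y=(u,v)\in Y$.

\begin{prop}\label{prop:rank}
  Let $F(a,y)=\sum_{l=1}^s f_l(a)g_l(y)$ with non-negative functions
  $f_l$ on $\Gamma$ and non-negative continuous functions $g_l$ on $Y$.
  If $|F-\Delta^r|\le m^{-2D}$ on $\Gamma\times Y$ and $m$ is
  sufficiently large in terms of $r$, then $s\ge m^{D-3r-4}$.
\end{prop}
\begin{proof}
  All implied constants depend only on $r$. We may assume $s\le m^D$.
  Put $\delta\coloneqq m^{-r-1}$ and $\theta\coloneqq2\delta^r
  =2m^{-D-r}$, and note that $m^{-2D}\le\delta^r$.

  We begin by removing the large values of $F$. Discard the terms with
  $f_l=0$ and scale the others so that $\max f_l=1$. Then $g_l\le\max
  F=O(m^r)$, so there is a positive integer $I=O(\log m)$ with
  $g_l\le2^I\theta$ for all $l$. For $0\le i<I$, let $f_{l,i}$ equal
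  $f_l$ where $2^{-i-1}<f_l\le2^{-i}$. Let $f_{l,I}$ equal $f_l$ where
  $f_l\le2^{-I}$. For $0\le i\le I$, let $g_{l,i}$ equal $g_l$ where
  $g_l\le2^{i+1}\theta$. All these functions are zero elsewhere. Then
  $G(a,y)\coloneqq\sum_{l,i}f_{l,i}(a)g_{l,i}(y)$ arises from $F(a,y)$
  by omitting some of the terms $f_l(a)g_l(y)$. Every term larger than
  $2\theta$ is omitted, and no term of size at most $\theta$ is. Hence
  \begin{equation}\label{eq:trunc}
    0\le G\le F,\qquad G\le2s\theta,\qquad
    G=F\ \text{ wherever }F\le\theta .
  \end{equation}
  The functions $G(a,\cdot)$ span a space of dimension at most
  $s'\coloneqq s(I+1)$.

  Let $\chi$ vanish outside $[0,1]$ and agree on $[0,1]$ with a
  polynomial, chosen such that $\int\chi(\sigma)\sigma^i\,d\sigma$ is
  $1$ for $i=r$ and $0$ for all other $i\in\{0,\dots,D\}$. For
  $0<t\le1$ define
  \[
    \Lambda(t)\coloneqq m^{-D}t^{-r-1}\sum_{a\in\Gamma}\int_Y
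    \chi\bigl(\Delta(a,y)/t\bigr)\,G(a,y)\,dy .
  \]
  This is the average, over $a\in\Gamma$ and $u\in[0,1]^D$, of
  \[
    t^{-r}\int_0^1\chi(\sigma)\,G\bigl(a,(u,u\T a-t\sigma)\bigr)\,d\sigma .
  \]
  Where $0\le\Delta\le\delta$ we have $F\le\theta$ and therefore
  $|G-\Delta^r|\le m^{-2D}$. It follows that
  $\Lambda(\delta)=1+O(m^{r-D})$. On the other hand, \eqref{eq:trunc}
  gives $\Lambda(1)=O(s\theta)=O(m^{-r})$. So for large $m$,
  \begin{equation}\label{eq:gap}
    \Lambda(\delta)-\Lambda(1)\ge\tfrac12 .
  \end{equation}

  Next we compare consecutive scales. Let
  $t\in\{1,\frac12,\frac14,\dots,2\delta\}$ and put
  $\psi(\sigma)\coloneqq2^{r+1}\chi(2\sigma)-\chi(\sigma)$ and
  $\psi_a(y)\coloneqq\psi(\Delta(a,y)/t)$. Then
  \begin{equation}\label{eq:diff}
    \Lambda(t/2)-\Lambda(t)
    =m^{-D}t^{-r-1}\sum_{a\in\Gamma}\int_Y\psi_a(y)\,G(a,y)\,dy .
  \end{equation}
  The function $\psi$ is bounded and supported in $[0,1]$, and its
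  moments of order $0,\dots,D$ vanish. Thus its Fourier transform is
  square integrable and is $O(|\omega|^{D+1})$ near zero, so that
  \[
    A\coloneqq\int_\R|\hat\psi(\omega)|^2(1+1/|\omega|)^D\,d\omega<\infty .
  \]
  Divide $Y$ into $O(mt^{-D-1})$ cubes of side $t$. Fix such a cube $Z$,
  and let norms and inner products refer to $L^2(Z)$ with the uniform
  probability measure. We claim that all real coefficients $\lambda_a$
  satisfy
  \begin{equation}\label{eq:bessel}
    \Bigl\|\sum_a\lambda_a\psi_a\Bigr\|^2\le A\sum_a\lambda_a^2 .
  \end{equation}
  After translating and scaling $Z$ to $[0,1]^{D+1}$, we have
  $\psi_a(u,v)=\psi(b_a+u\T a-v)$ with constants $b_a$. Extend the
  integration over $v$ to $\R$ and apply Plancherel's theorem. This
  bounds the left side of \eqref{eq:bessel} by
  \[
    \int_\R|\hat\psi(\omega)|^2\int_{[0,1]^D}
    \Bigl|\sum_a\lambda_a
    \exp\bigl(2\pi\mathrm{i}\,\omega(b_a+u\T a)\bigr)\Bigr|^2du\,d\omega .
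  \]
  For $\omega\ne0$, enlarge the inner domain to a cube of side
  $\lceil|\omega|\rceil/|\omega|\le1+1/|\omega|$. On that cube the
  exponentials are orthogonal, because the $a$ are distinct integer
  vectors. This proves \eqref{eq:bessel}.

  By duality, \eqref{eq:bessel} gives $\sum_a\langle\psi_a,g\rangle^2\le
  A$ for every unit vector $g$. Let $\operatorname{pr}$ be the
  orthogonal projection onto the span of the functions $G(a,\cdot)$.
  Summing over an orthonormal basis of this span, we get
  $\sum_a\|\operatorname{pr}\psi_a\|^2\le As'$. Let $\Gamma_Z$ be the
  set of those $a$ for which $\psi_a$ does not vanish identically on
  $Z$. As $\Delta(a,\cdot)$ varies by at most $Dmt$ on $Z$, we have
  $|\Delta|\le2Dmt$ on $\Gamma_Z\times Z$. There $0\le G\le
  F=O((mt)^r)$, and the Cauchy--Schwarz inequality yields
  \begin{equation}\label{eq:local}
    \sum_{a\in\Gamma}\langle\psi_a,G(a,\cdot)\rangle
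    =\sum_{a\in\Gamma_Z}\langle\operatorname{pr}\psi_a,G(a,\cdot)\rangle
    =O\bigl((s'\,\#\Gamma_Z)^{1/2}(mt)^r\bigr).
  \end{equation}

  For fixed $a$, the cubes with $a\in\Gamma_Z$ lie in the part of $Y$
  where $|\Delta(a,\cdot)|\le2Dmt$. This part has volume at most $4Dmt$,
  so there are $O(mt^{-D})$ such cubes. Therefore
  $\sum_Z\#\Gamma_Z=O(m^{D+1}t^{-D})$ and, again by Cauchy--Schwarz,
  \[
    \sum_Z(\#\Gamma_Z)^{1/2}=O\bigl(m^{D/2+1}t^{-D-1/2}\bigr).
  \]
  Each cube has volume $t^{D+1}$. So \eqref{eq:diff} and
  \eqref{eq:local} give
  \[
    |\Lambda(t/2)-\Lambda(t)|=O\bigl((s'/t)^{1/2}\,m^{r+1-D/2}\bigr).
  \]
  Summing over $t$ and comparing with \eqref{eq:gap}, we find that
  $m^{D-3r-3}=\delta m^{D-2r-2}$ is $O(s')=O(s\log m)$. The assertion
  follows for large $m$.
\end{proof}

It remains to find the grid $\Gamma$, together with all monomials of
degree at most $r$ on it, among the normals of a quantile set. The
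difficulty is that $N$ data points have to produce almost $N^d$ grid
points. Let $\mathcal A$ be the set of multi-indices
$\alpha\in\Z^D_{\ge0}$ with $|\alpha|\le r$. Put $R\coloneqq\#\mathcal
A$ and $\rho\coloneqq2\lceil\log_2R\rceil$, and for an integer $h\ge2$
put
\[
  d_0(r,h)\coloneqq R+Dh^\rho+DR\rho h^{\rho-1}.
\]
For a data set $X$ we write $\nu_X(w)\coloneqq\#\{i\mid w\T x^i<0\}$.

A pair of opposite data points contributes one to $\nu_X(w)$ unless it
is orthogonal to $w$. With $O(B)$ points we can thus force, at the
minimizers of $\nu_X$, the ratio of two linear forms in $w$ to be a
digit in base $B$. Combining many digits, we can multiply a linear form
by a large integer. Doing this separately for each monomial would cost
too many dimensions. In the following construction, a single coordinate
per digit serves all multiplications at once. These are the $Dh^\rho$
coordinates that dominate $d_0(r,h)$ for large $h$.

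\begin{prop}\label{prop:data}
  Let $d\ge d_0(r,h)$, let $B\ge2$ be a power of two, and put
  $m\coloneqq B^{h^\rho}$. There are a data set $X_0$ of at most $6d^3B$
  points in $\R^d$ and vectors $w(a),z^\alpha\in\R^d$, for $a\in\Gamma$
  and $\alpha\in\mathcal A$, such that
  \begin{enumerate}
  \item[(i)] the minimizers of $\nu_{X_0}$ on $\R^d\setminus\{0\}$ are
    exactly the positive multiples of the vectors $w(a)$;
  \item[(ii)] $w(a)\T z^\alpha=a^\alpha$ for all $a\in\Gamma$ and
    $\alpha\in\mathcal A$.
  \end{enumerate}
\end{prop}
\begin{proof}
  Let $J\coloneqq\{0,\dots,h-1\}^\rho$. A \emph{line in direction
  $\kappa$} is a subset of $J$ obtained by fixing all entries except the
  $\kappa$-th. There are $\rho h^{\rho-1}$ lines in total. Since
  $\binom{\rho}{\rho/2}\ge2^{\rho/2}\ge R$, we can choose distinct sets
  $S_\alpha\subseteq\{1,\dots,\rho\}$, $\alpha\in\mathcal A$, of
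  cardinality $\rho/2$. For $j\in J$ put
  \[
    E(j)\coloneqq\sum_{\kappa=1}^\rho j_\kappa h^{\kappa-1},\qquad
    E_\alpha(j)\coloneqq\sum_{\kappa\in S_\alpha}j_\kappa h^{\kappa-1}.
  \]
  The map $E$ is a bijection from $J$ onto $\{0,\dots,h^\rho-1\}$. For
  $\beta\ne\alpha$ choose $\kappa\in S_\beta\setminus S_\alpha$, and let
  $\mathcal L_{\alpha\beta}$ be the partition of $J$ into lines in
  direction $\kappa$. The function $E+E_\alpha-E_\beta$ does not depend
  on $j_\kappa$. So it has a constant value $E_{\alpha\beta}(L)$ on each
  $L\in\mathcal L_{\alpha\beta}$.

  We name $d_0(r,h)$ of the coordinates of $w\in\R^d$ as
  \[
    \xi_\alpha,\qquad\eta_{c,j},\qquad\zeta_{c,\beta,L},
  \]
  where $\alpha,\beta\in\mathcal A$, $c\in\{1,\dots,D\}$, $j\in J$, and
  $L$ is a line. With $\gamma\coloneqq1/(4hBm^r)$ and
  $\sigma_j\coloneqq\sum_\beta B^{-E_\beta(j)}$, define the linear forms
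  \begin{gather*}
    \varphi_\beta\coloneqq\xi_0+\gamma\xi_\beta,\qquad
    \mu_j\coloneqq\frac1{\sigma_j}\sum_\beta B^{-E_\beta(j)}\varphi_\beta,\\
    \Pi_{c,\alpha}\coloneqq
    \sum_{j\in J}B^{E(j)+E_\alpha(j)}\sigma_j\,\eta_{c,j}
    -\sum_{\beta\ne\alpha}\ \sum_{L\in\mathcal L_{\alpha\beta}}
    B^{E_{\alpha\beta}(L)}\zeta_{c,\beta,L}.
  \end{gather*}
  Let $1_c$ be the $c$-th unit multi-index. The \emph{linear conditions}
  on $w$ are that the unnamed coordinates vanish and that, for all
  indices,
  \begin{gather}
    0\le\xi_\alpha\le m^r\xi_0,\qquad0\le\eta_{c,j}\le B\xi_0,
    \label{eq:box}\\
    \Bigl|\zeta_{c,\beta,L}-\sum_{j\in L}\eta_{c,j}\Bigr|\le\tfrac12\xi_0,
    \label{eq:close}\\
    \Pi_{c,\alpha}=\xi_{1_c}+\gamma\xi_{\alpha+1_c}
    \qquad\text{if }|\alpha|<r.\label{eq:mult}
  \end{gather}
  They amount to at most $4d$ homogeneous inequalities. A non-zero $w$
  satisfying them has $\xi_0>0$, and hence $\varphi_\beta>0$ and
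  $\mu_j>0$. The \emph{digit conditions}, one for each coordinate
  $\eta_{c,j}$ or $\zeta_{c,\beta,L}$, are
  \begin{align*}
    \eta_{c,j}&=i_{c,j}\,\mu_j
    &&\text{for some }i_{c,j}\in\{0,\dots,B-1\},\\
    \zeta_{c,\beta,L}&=i_{c,\beta,L}\,\varphi_\beta
    &&\text{for some }i_{c,\beta,L}\in\{0,\dots,hB-1\}.
  \end{align*}

  We determine the vectors with $\xi_0=1$ that satisfy all conditions.
  Suppose that \eqref{eq:box} and the digit conditions hold. Then the
  $\varphi_\beta$ and their convex combinations $\mu_j$ lie in
  $[1,1+1/(4hB)]$. So $\zeta_{c,\beta,L}$ and $\sum_{j\in L}\eta_{c,j}$
  exceed the integers $i_{c,\beta,L}$ and $\sum_{j\in L}i_{c,j}$,
  respectively, by amounts in $[0,\frac14]$. Consequently
  \eqref{eq:close} is equivalent to $i_{c,\beta,L}=\sum_{j\in
  L}i_{c,j}$. Assume this as well. The first sum in $\Pi_{c,\alpha}$
  equals
  \[
    \sum_\beta\varphi_\beta\sum_{j\in J}
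    B^{E(j)+E_\alpha(j)-E_\beta(j)}\,i_{c,j},
  \]
  and the second sum cancels exactly the terms with $\beta\ne\alpha$.
  Therefore
  \[
    \Pi_{c,\alpha}=a_c\varphi_\alpha=a_c+\gamma a_c\xi_\alpha,
    \qquad\text{where }a_c\coloneqq\sum_{j\in J}B^{E(j)}i_{c,j}.
  \]
  For $\alpha=0$, equation \eqref{eq:mult} now says $\xi_{1_c}=a_c$.
  Given this, for the other $\alpha$ it says
  $\xi_{\alpha+1_c}=a_c\xi_\alpha$. Thus \eqref{eq:mult} is equivalent
  to $\xi_\alpha=a^\alpha$ for all $\alpha\in\mathcal A$, where
  $a=(a_1,\dots,a_D)\in\Gamma$. Conversely, let $a\in\Gamma$ be given.
  Put $\xi_\alpha=a^\alpha$, take for $i_{c,j}$ the digits of $a_c$ and
  for $i_{c,\beta,L}$ their sums along lines, define $\eta$ and $\zeta$
  by the digit conditions, and set the unnamed coordinates to zero. Then
  \eqref{eq:box} holds, and by the equivalences just shown so do
  \eqref{eq:close} and \eqref{eq:mult}. Hence there is exactly one
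  solution $w(a)$ with $\xi_0=1$ for each $a\in\Gamma$, and there are no
  others. Statement (ii) holds with $z^\alpha$ the unit vector of the
  coordinate $\xi_\alpha$.

  To define $X_0$, identify linear forms in $w$ with points of $\R^d$.
  Each digit condition requires that one of at most $hB$ listed forms
  vanishes, namely one of the $\eta_{c,j}-i\mu_j$ or one of the
  $\zeta_{c,\beta,L}-i\varphi_\beta$. Let $M\le dhB\le d^2B$ be the
  total number of these forms. Put each of them and its negative into
  $X_0$. For each inequality $g(w)\ge0$ of the linear conditions, add
  $M$ copies of $g$. This gives at most $(4d+2)M\le6d^3B$ points. If $w$
  violates a linear condition, then $\nu_{X_0}(w)\ge M$. If $w\ne0$
  satisfies the linear conditions, at most one form of each digit
  condition vanishes at $w$. In this case $\nu_{X_0}(w)$ equals $M$
  minus the number of digit conditions satisfied by $w$. This proves
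  (i).
\end{proof}

The three propositions combine to give our main result.

\begin{thm}
  Let $d\ge2$ and let $C\subseteq\R^d$ be a polyhedral convex cone.
  \begin{enumerate}
  \item[(a)] For every data set $X$ of $N$ points in $\R^d$ and every
    $p\in(0,1)$, we have $\Q=\Sol(T)$ for a set $T$ of $O(N^{d-1})$
    pairs, and
    \[
      \xc\Q=O\bigl(N^{d-4/3}\bigr).
    \]
    The constants depend only on $d$ and $C$. Under the assumptions of
    \cite{LW23}, $T$ can be chosen as a subset of the dual solution
    $\bar T$.
  \item[(b)] There are numbers $\varepsilon_d=O(\log\log d/\sqrt{\log
    d})$, depending only on $d$, such that the following holds whenever
    $d$ exceeds an absolute constant. Let $C$ be line-free and
    $p\in(0,1)$, with $p<\frac12$ if $C$ has empty interior. Then for
    every sufficiently large $N$ there is a non-empty open set of data
    sets $X\in(\R^d)^N$ with
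    \[
      \xc\Q\ge N^{(1-\varepsilon_d)d}.
    \]
  \end{enumerate}
\end{thm}
\begin{proof}
  (a) By \eqref{eq:count}, $\Q=\Sol(V)$ for
  \[
    V\coloneqq\bigl\{(w,t)\in C^+\times\R\bigm|
    \#\{i\mid w\T x^i<t\}<k\bigr\}.
  \]
  Let $\mathcal F$ consist of the forms $w\T x^i-t$, the forms $w\T c$
  for $c$ in a finite generating set of $C$, and the coordinate
  functions. Then $V$ contains the cell of each of its elements, and
  Proposition~\ref{prop:upper} gives both bounds. If $C$ has an interior
  point, then $\Q$ contains a large multiple of that point plus $C$, and
  so is full-dimensional. In that case every finite halfspace
  representation, in particular $\bar T$, contains an inequality for
  each of the $O(N^{d-1})$ facets, and these inequalities suffice.

  (b) We first choose the parameters. As $R\le(D+1)^r$, we have $\log
  d_0(r,3rR\rho)=O((r\log r)^2)$. For large $d$, let $r\ge6$ be the
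  largest even number with $d_0(r,3rR\rho)\le d$. Then
  $\varepsilon_d\coloneqq5/r$ is of the stated order. Let $h\ge3rR\rho$
  be maximal with $d_0(r,h)\le d$. From
  \[
    d<d_0(r,h+1)\le D(h+1)^\rho\Bigl(1+\frac{2R\rho}{h}\Bigr)
    \le Dh^\rho\exp\Bigl(\frac{3R\rho}{h}\Bigr)\le Dh^\rho\exp(1/r)
  \]
  we obtain
  \begin{equation}\label{eq:exponent}
    h^\rho(D-4r)=Dh^\rho(1-4/r)\ge(1-1/r)(1-4/r)\,d\ge(1-\varepsilon_d)d .
  \end{equation}

  Let $c_0>0$ be a small constant depending on $d$ and $p$, and apply
  Proposition~\ref{prop:data} with the largest power of two $B\le c_0N$.
  We may assume that all $w(a)$ belong to $C^+$. Indeed, $C^+$ has
  interior points because $C$ is line-free, and the finitely many $w(a)$
  lie in the hyperplane $w\T z^0=1$. So an invertible linear map takes
  them into a small neighbourhood of a non-zero interior point of $C^+$.
  Applying its inverse transpose to $X_0$ and to the $z^\alpha$
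  preserves (i) and (ii).

  Next we adjust the number of points and the level. Let $N_0$ be the
  number of points of $X_0$ and $\nu_0\le N_0$ the minimum in (i). Put
  \[
    N_-\coloneqq k-1-d\nu_0,\qquad N_+\coloneqq N-1-dN_0-N_- .
  \]
  We have $dN_0\le6d^4c_0N$. So for small $c_0$ and large $N$ both
  numbers are non-negative, and $N_+\ge N_-$ if $p<\frac12$. Let
  $U\coloneqq\Int C$ if this set is non-empty, and otherwise let $U$ be
  a small open ball around $z^0$. In both cases $w(a)\T b>0$ for all
  $a\in\Gamma$ and $b\in U$. Choose $b^1,\dots,b^N\in U$ such that any
  $d$ of them are linearly independent. Let $\bar X$ consist of $d$
  copies of $X_0$, the origin, and the points
  \[
    -b^1,\dots,-b^{N_-},\qquad b^1,\dots,b^{N_+}.
  \]
  These are $N$ points in total. The displayed points contribute exactly
  $N_-$ to $\nu_{\bar X}(w(a))$. For arbitrary $w\in C^+\setminus\{0\}$
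  they contribute at least $N_--(d-1)$ to $\nu_{\bar X}(w)$. This is
  clear if $U=\Int C$. Otherwise they include $N_-$ opposite pairs, of
  which at most $d-1$ are orthogonal to $w$. Hence $\nu_{\bar
  X}(w(a))=k-1$, whereas $\nu_{\bar X}(w)\ge d(\nu_0+1)+N_--(d-1)=k$ if
  $w\in C^+\setminus\{0\}$ is not a positive multiple of some $w(a)$.
  Since the origin is a data point, we conclude that
  \begin{equation}\label{eq:sign}
    q^-_{w\T\bar X}(p)\le0\qquad\text{for }w\in C^+\setminus\{0\},
  \end{equation}
  with equality exactly at the positive multiples of the $w(a)$.

  The function $\Delta(a,y)^r$ is a polynomial of degree at most $r$ in
  $a$. By (ii) there is a continuous map $z\colon Y\to\R^d$ with
  \[
    w(a)\T z(y)=\Delta(a,y)^r+\tfrac12m^{-2D}>0 .
  \]
  Let $\Sigma$ be the set of unit vectors in $C^+$. On the compact set
  of pairs $(w,y)\in\Sigma\times Y$ with $w\T z(y)\le0$, the continuous
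  function $q^-_{w\T\bar X}(p)$ is negative by \eqref{eq:sign}. On the
  remaining pairs it is non-positive. So for a sufficiently small
  $\tau>0$,
  \[
    \tau\,w\T z(y)>q^-_{w\T\bar X}(p)\qquad
    \text{for all }(w,y)\in\Sigma\times Y .
  \]
  For $w\in\Sigma$, moving the data points changes the quantile by no
  more than the largest displacement. By compactness, every data set $X$
  in a sufficiently small neighbourhood of $\bar X$ therefore has two
  properties: $\tau z(y)\in\Q$ for all $y\in Y$, and the function
  \[
    F(a,y)\coloneqq w(a)\T z(y)-\tau^{-1}q^-_{w(a)\T X}(p)
  \]
  satisfies $|F-\Delta^r|\le m^{-2D}$.

  Consider such an $X$ and a lifted representation \eqref{eq:lift} of
  $\Q$ of size $s$. The points $\tau z(y)$ lie in a polytope contained
  in $\Q$. Triangulate this polytope, lift the vertices to $P$, and
  interpolate. This gives points $(\tau z(y),\tilde z(y))\in P$ that
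  depend continuously on $y$. Let $g_1(y),\dots,g_s(y)\ge0$ be the
  slacks of the inequalities of $P$ at these points. For each $a$, the
  inequality $w(a)\T z\ge q^-_{w(a)\T X}(p)$ is valid on $P$. The affine
  Farkas lemma thus provides numbers $f_0(a),\dots,f_s(a)\ge0$ with
  \[
    F(a,y)=f_0(a)+\sum_{l=1}^sf_l(a)g_l(y).
  \]
  Proposition~\ref{prop:rank} yields $s+1\ge m^{D-3r-4}$, where
  $m\ge(c_0N/2)^{h^\rho}$. Since $D-3r-4>D-4r>0$, we get $s\ge
  N^{h^\rho(D-4r)}$ for large $N$, and \eqref{eq:exponent} completes the
  proof.
\end{proof}

The cone $C=\{0\}$ is admitted in both parts, so the theorem covers the
\emph{Tukey depth regions} \cite{Tukey75}. As the data sets in (b) form
an open set, they can be chosen in general position. The restriction
$p<\frac12$ cannot be dropped for this cone. If the data are not
collinear and the region contains two points, some hyperplane through a
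data point separates these two strictly. Each of its open sides then
contains at least $k$ data points, so $2k<N$.

Proposition~\ref{prop:upper} also gives finite representations for an
arbitrary Borel probability measure $\mathbb P$ on $\R^d$, if an error
in the level is allowed. The lower $C$-quantile of $\mathbb P$ is
$Q(p)=\Sol(V_p)$, where $V_p$ is the set of $(w,t)\in C^+\times\R$ with
$\mathbb P\{x\mid w\T x<t\}<p$. Let $0<\varepsilon<\min\{\frac12,1-p\}$.
By the $\varepsilon$-net theorem \cite{HW87}, there are
$O(\varepsilon^{-1}\log\varepsilon^{-1})$ points $x^i$ such that every
set of the form $\{x\mid (w')\T x<t',\ w\T x\ge t\}$ with probability at
least $\varepsilon$ contains one of them. Build $\mathcal F$ from these
points as in the proof of (a), and let $V$ be the union of the cells of
the elements of $V_p$. If $(w',t')$ lies in the cell of $(w,t)$, the set
just mentioned contains no $x^i$. Hence $V_p\subseteq V\subseteq
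V_{p+\varepsilon}$, and we obtain
\[
  Q(p+\varepsilon)\subseteq\Sol(V)\subseteq Q(p),\qquad
  \xc\Sol(V)=O\bigl((\varepsilon^{-1}\log\varepsilon^{-1})^{d-4/3}\bigr).
\]

The earlier representations of quantile sets known to us, including
\cite{HPS10,HK22,LW23}, use halfspaces in the data space. For Tukey
regions of data in general position, the bound $O(N^{d-1})$ on the
number of facets is due to Liu, Mosler and Mozharovskyi \cite{LMM19},
and the first step of Proposition~\ref{prop:upper} adapts their count by
sets of $d-1$ data points. Regions of quadratic complexity in $\R^3$
appear in \cite{ASW08}. The contribution of this note consists of the
two bounds on the extension complexity. The lower one is out of reach of
the parameter count of \cite{FRT12}, which gives no more than order
$\sqrt N$ for sets described by $dN$ numbers. The nearly linear lower
bound for general polytopes in \cite{KSZ22} uses a dimension that grows
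with the number of vertices.

Several devices in our proof have precedents. Integer inner products
serve as a hard function of constant rank in \cite{HHL20}, and the
comparison of strips of different widths goes back to Roth's work on
Heilbronn's triangle problem, see \cite{CPZ25}. Counting satisfied
equations by opposite inequalities is familiar from maximum feasible
subsystem problems \cite{AK95}. The cancellation of the terms with
$\beta\ne\alpha$ by few correction coordinates is modelled on
interference alignment \cite{CJ08}.

The exact exponent for a given $d$ is not determined here, and part (b)
says nothing in low dimensions. Part (a) bounds the size of a
representation and makes no claim about the time needed to find it. Any
bound $O(n^\vartheta)$ for polygons would turn its exponent into
$d-2+\vartheta$. For the conjecture that $\vartheta=\frac12$ is
possible, see \cite{BHKL26}.

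\end{document}
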